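# The Computational Cost of Label Simulation in Mixtures of Deformable Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic EM algorithms for mixtures of deformable templates have to draw the label of each image, with its deformation integrated out. We determine the cost of this step up to logarithmic factors in the exponent, conditionally on the hardness of learning parity with noise (LPN). Consider $N$ pixels in dimension $d=2$ or $3$, and components whose laws overlap by at most $e^{-\Delta}$, where $N^{1-1/d}\le\Delta\le N/\operatorname{polylog}N$. For local deformations, under polylogarithmic bounds on the parameters, the label can be found in time $\exp((N/\Delta)^{d-1}\operatorname{polylog}N)$. We construct random pairs of smooth templates for which time $\exp((N/\Delta)^{d-1}/\operatorname{polylog}N)$ gives only a negligible advantage over a coin toss. This lower bound assumes that LPN in dimension $\ell$ has security $\exp(\Omega(\ell/\log\ell))$, with Toeplitz matrices if $d=3$. It holds for images drawn from the model itself, with known parameters and with Gaussian or spline kernels of polylogarithmic width. It also applies to sampling the posterior deformation, and to deciding whether a sample of polynomial size has one component or two.

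**Keywords:** deformable templates, mixture models, posterior simulation, average-case complexity, statistical–computational gap.

**AMS:** 62F15, 62H30, 62M40, 68Q17.

## 1. Introduction

A statistical atlas describes a population of images by a few templates and by the law of the deformations acting on them. In the model of Allassonnière, Amit and Trouvé [2], each image has two hidden variables: a label, which selects a template, and a Gaussian deformation. Clustering, classification and the EM algorithm all rest on the conditional law of these variables given the noisy image.

For one component, a convergent estimation procedure was obtained in [4] by combining the SAEM algorithm [11] with a Gibbs sampler. Allassonnière and Kuhn [3] observed that this fails in practice for a mixture. Once a deformation has adapted to one template, the label almost never changes. They therefore integrate the deformation out, using one auxiliary Markov chain of length $J$ per component. Their convergence theorem lets $J$ tend to infinity, while their experiments use $J=50$. They also point out that the same integral is needed to classify a new image. This leaves a basic question. How much computation does the label require, by this method or by any other?

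Earlier results do not settle it. Elastic matching is NP-complete [17], but that theorem concerns an optimisation problem on adversarial images, whereas a statistician receives typical ones. The lower bounds of [7] for posteriors with Gaussian priors concern local Markov chains from unfavourable starting points. Cryptographic hardness is known for specially designed classification tasks [10], for posterior sampling with priors given by neural networks [15], and for inverting certain spatially local Boolean maps [5]. Here, however, the prior is a plain Gaussian, the deformation is smooth, and every pixel is noisy. In the other direction, El Alaoui and Montanari [13] show that on grids, with a little side information, there is no statistical–computational gap for the average accuracy with which hidden variables are estimated. One could hope that labels are equally tractable.

Our goal is to identify the cost of the label as a function of the separation $\Delta$ between the components. For the local mixtures defined in Section 2, and for $N^{1-1/d}\le\Delta\le N/\operatorname{polylog}N$, the logarithm of this cost is
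$$
(N/\Delta)^{d-1}
$$
up to powers of $\log N$. The upper bound is unconditional and uses a classical block decomposition. The lower bound is the main result. It is a reduction from LPN, with Toeplitz matrices if $d=3$, and it is sharp if the best known exponent for that problem is essentially optimal. Under this assumption there are mixtures whose Bayes error is below $\exp(-N^{0.99})$ and on which every polynomial-time classifier errs with probability $1/2-o(1)$. To our knowledge, this is the first average-case lower bound against all algorithms for this model.

The hard templates are built for the purpose, from gratings of low contrast. A grating reveals one component of the local displacement, modulo its period, as in the aperture problem of motion perception [1]. We use overlapping gratings to impose parity checks on the unknown numbers of periods. The main difficulty is that the Gaussian prior and the boundaries of the gratings also carry information on these numbers. We prove by analytic continuation that the information they give on the parities is negligible. This plays the role of the smoothing lemma for lattices [19], for a nonlinear model.

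Section 2 describes the model. Section 3 gives the algorithm. Section 4 states the lower bound, which is proved in Section 5. Section 6 discusses its scope.

## 2. The observation model

Let $d\in\{2,3\}$. Images are observed on $\Lambda=\{1,\dots,N^{1/d}\}^d$, inside $D=[0,N^{1/d}]^d$. Distances are measured in pixels, in the supremum norm $|\cdot|$. The Euclidean norm is $\|\cdot\|$. We write $G_s$ for the density of $\mathcal N(0,s^2\mathrm{Id})$ in any dimension, and we put
$$
L=\lceil\log N\rceil .
$$

All statements are for $N$ large enough. The constants $c,C>0$ do not depend on $N$ or $\Delta$ and may change from line to line. A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $e^{-cL^2}$ in absolute value. This property is preserved by multiplication by a polynomial in $N$. Real numbers are handled with polynomially many bits. In lower bounds, an algorithm is a randomised Boolean circuit and its time is its size.

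### 2.1. Templates, deformations and labels

As in [2, 3], templates and deformations are finite combinations of kernels. Given control points $g_j$, the displacement field is
$$
z_\beta(v)=\sum_jK_g(v,g_j)\beta_j,\qquad \beta_j\in\mathbb R^d .
$$
An image is generated by drawing a label $\tau$ among $\tau_m$ values with weights $(\rho_t)$, then $\beta\sim\mathcal N(0,\Gamma_{g,\tau})$, and finally
$$
y(v)=I_\tau\big(v-z_\beta(v)\big)+\sigma_\tau\epsilon(v),\qquad v\in\Lambda, \tag{2.1}
$$
where $\epsilon$ is a standard Gaussian vector. We denote by $P_t$ the law of $y$ given $\tau=t$, and by $q(y|t)$ its density.

**Definition 1.** The mixture is *$\Delta$-separated* if $\int\min\{q(y|t),q(y|t')\}\,dy\le e^{-\Delta}$ for all $t\ne t'$.

For two components of equal weight, this integral is twice the Bayes error.

### 2.2. Local mixtures

**Definition 2.** Let $\kappa\ge1$ be a constant. The mixture is *$\kappa$-local* if the following conditions hold.

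- **(L1)** We have $\tau_m\le\kappa$ and $L^{-\kappa}\le\sigma_t\le L^\kappa$. Each template is bounded by $L^\kappa$ and is $L^\kappa$-Lipschitz.
- **(L2)** The $g_j$ are distinct integer points within distance $L^\kappa$ of $D$. In each component, $\beta$ is a known linear image of a standard Gaussian vector $\zeta=(\zeta_j)$, and $z_\beta(v)=\sum_jF_{t,j}(v)\zeta_j$. The matrices $F_{t,j}(v)$ have norm at most $L^\kappa$, and at most $e^{-L^2/4}$ when $|v-g_j|>L^\kappa$.

The parameters are given in a form that can be evaluated in polynomial time.

### 2.3. The reference geometry

For the lower bound, both components share a fixed noise level $\sigma>0$ and one elementary deformation law. Put
$$
b=L^{25},\qquad \gamma=L^6 .
$$
The control points are the points of $b\mathbb Z^d$ within distance $L^2b$ of $D$, and $\Gamma_g=\gamma^2\mathrm{Id}$. The kernel $K_g$ is either a tensor-product B-spline of fixed odd degree and mesh $b$, or the Gaussian kernel $K_g(v,g)=b^dG_{Lb}(v-g)$. Templates have the form
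$$
I(x)=\sum_{u\in\Lambda}\alpha_uG_L(x-u). \tag{2.2}
$$
We call this the *reference geometry*. Outside an event of negligible probability, $z_\beta$ has Lipschitz constant $o(1)$, so the deformation is injective.

## 3. Label simulation using a block decomposition

The algorithm cuts the image into blocks and integrates each block by dynamic programming, in the manner of Baker's approximation schemes [6].

**Theorem 1.** *Consider a $\kappa$-local mixture and an image with $|y|\le2L^{\kappa+1}$, a condition which fails with negligible probability.*

1. *For $1\le\Delta\le N$, all the numbers $\log q(y|t)$ can be computed within $\Delta/5$ in time*
$$
\exp\Big(L^C\min\{N/\Delta,\,N^{1/d}\}^{d-1}\Big).
$$
*If the mixture is $\Delta$-separated, the largest computed value gives the true label except with probability $\tau_me^{-\Delta/2}+\mathrm{negl}$.*
2. *In time $\exp(L^CN^{1-1/d})$, one can draw $(\beta,\tau)$ from a law within total variation distance $O(1/N)$ of its posterior law.*

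*Proof.* Fix $t$ and write $q(y|t)=\mathbb E\exp\sum_v\lambda_v(\zeta)$, where $\lambda_v$ is the conditional log-density of pixel $v$. By (L1), $|\lambda_v|\le L^C$, and $\lambda_v$ is an $L^C$-Lipschitz function of $z_\beta(v)$.

Restrict the expectation to $|\zeta|\le N$. The relative error is at most $CNe^{2NL^C-N^2/2}$. Next, drop the terms $F_{t,j}(v)$ with $|v-g_j|>L^\kappa$, and round $\zeta$ to the mesh $N^{-3}$. This changes $\sum_v\lambda_v$ by at most $1/N$. We now have a finite sum over independent variables, each with at most $N^C$ values. Each $\lambda_v$ involves only the variables within distance $L^\kappa$ of $v$.

For an integer $h<N^{1/d}$, delete the pixels having a coordinate within $L^\kappa$ of a multiple of $h$. This changes the logarithm of the sum by at most $NL^C/h$. The remaining sum is a product over blocks of side at most $h$. In each block, sum out the variables layer by layer along the first axis. The intermediate tables depend on at most $L^Ch^{d-1}$ variables, so the total time is $\exp(L^Ch^{d-1})$.

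Take $h=\lceil L^{C'}N/\Delta\rceil$ with $C'$ large enough, and delete nothing if this is at least $N^{1/d}$. This gives the required accuracy and time. If the true label is $t$, an error implies $q(y|t)\le e^{\Delta/2}q(y|t')$ for some $t'\neq t$. By Definition 1, each such event has $P_t$-probability at most $e^{\Delta/2}e^{-\Delta}$.

For the second assertion, delete nothing. Draw the label from the computed weights, then the rounded variables by a backward pass through the tables. Finally, draw $\zeta$ from its prior conditioned on the rounded values. $\square$

## 4. Complexity theorem for the multicomponent model

Fix $p\in(0,1/2)$. Let $A\in\mathbb F_2^{m\times\ell}$ be uniform among all matrices if $d=2$, and uniform among Toeplitz matrices if $d=3$. The problem $\mathrm{LPN}_d(\ell,m)$ is to distinguish
$$
(A,\ A\mathbf s+\mathbf e)\qquad\text{from}\qquad(A,\ \mathbf u).
$$
Here $\mathbf s$ and $\mathbf u$ are uniform, $\mathbf e$ has independent Bernoulli($p$) entries, and these vectors are independent of each other and of $A$. The *advantage* of a test is the absolute difference between its acceptance probabilities under the two laws.

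The following theorem is unconditional.

**Theorem 2.** *Fix $\sigma>0$, $p\in(0,1/2)$ and $\kappa\ge1$. Let $N^{1-1/d}\le\Delta\le N/L^{103}$, and put*
$$
\ell=\Big\lfloor\frac{N}{\Delta L^{100}}\Big\rfloor^{d-1},\qquad m=\ell L^3 .
$$
*From $A$ and an independent uniform word $\mathbf c^\star\in\mathbb F_2^m$, one can compute in polynomial time two templates $I_0,I_1$ of the form (2.2). In the reference geometry they define a $40$-local mixture with the following properties.*

1. *Except with negligible probability over $(A,\mathbf c^\star)$, the mixture is $\Delta$-separated.*
2. *Except with negligible probability over $A$, the marginals of $P_0$ and $P_1$ on every set of at most $\ell/(4L)$ pixels are at negligible total variation distance.*
3. *Let $n\le N^\kappa$ and $t,t'\in\{0,1\}^n$. Suppose that an algorithm of time $T$, given $(A,\mathbf c^\star)$, distinguishes $\bigotimes_iP_{t_i}$ from $\bigotimes_iP_{t'_i}$ with advantage $\varepsilon$. Then $\mathrm{LPN}_d(\ell,m)$ has a test of time $T+N^C$ and advantage at least $(\varepsilon-\mathrm{negl})/(2nN)$.*
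4. *Suppose that an algorithm of time $T$, given $(A,\mathbf c^\star)$ and $y\sim P_0$, draws $\hat\beta$ from a law whose expected total variation distance to $q(\beta|y,\tau=0)$ is at most $1-\varepsilon$. Then $P_0$ and $P_1$ can be distinguished in time $T+N^C$ with advantage at least $\varepsilon-\mathrm{negl}$.*

*In 3 and 4, probabilities include the draw of $(A,\mathbf c^\star)$.*

Assertions 1 and 2 already exhibit an obstruction. The two laws are almost singular, and yet no test confined to a fixed set of $\ell/(4L)$ pixels can tell them apart.

*Outline of the proof.* The complete argument is in Section 5. We draw a network of gratings which encodes the equations of the linear code $A\mathbb F_2^\ell$. We add $m$ faint patches, whose signs form a word $\mathbf c$. The law of the image depends, up to a negligible error, only on $\mathbf c$ modulo the code. The pixel noise on the faint patches can be simulated from Bernoulli noise on their signs. An image can therefore be generated from $\mathbf c+A\mathbf s+\mathbf e$, which hides $\mathbf c$ from efficient algorithms, as in LPN-based commitments [16]. With unlimited time, on the other hand, one can read the phases of the gratings and search through the code.

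We now state the hardness assumption.

**(H$_d$)** There are $p\in(0,1/2)$ and $c>0$ such that, for $\ell$ large and $m\le\ell^2$, no algorithm of time $\exp(c\ell/\log\ell)$ has advantage $\exp(-c\ell/\log\ell)$ or more for $\mathrm{LPN}_d(\ell,m)$.

Assumption (H$_2$) says that the exponent of the algorithm of Blum, Kalai and Wasserman [8] cannot be improved in order, even though far fewer samples are provided here than that algorithm uses. Assumption (H$_3$) is less studied. Toeplitz variants of LPN go back to [14].

**Corollary 3.** *Assume (H$_d$), and consider the mixtures of Theorem 2 with equal weights. Every algorithm of time at most*
$$
N^\kappa\exp\big((N/\Delta)^{d-1}/L^{202}\big)
$$
*has negligible advantage in each of the following tasks, although it knows the parameters:*

- *finding the label of an image, even with the help of $N^\kappa-1$ labelled images;*
- *deciding whether $N^\kappa$ images all come from $I_0$ or all come from $I_1$;*
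- *deciding whether they come from the single template $I_0$ or from the mixture.*

*Any sampler of the posterior deformation under $P_0$ which runs within this time has expected total variation error $1-\mathrm{negl}$.*

*Proof.* We have $L^3\le\ell\le N$, hence $m\le\ell^2$ and $\ell/\log\ell\ge\ell/L\ge L^2$. Also $(N/\Delta)^{d-1}\le4\ell L^{200}$. The stated time, increased by $N^C$, is therefore below $\exp(c\ell/\log\ell)$, and $2nN\exp(-c\ell/\log\ell)$ is negligible. Apply assertion 3, averaging over the label sequences where needed, and then assertion 4. $\square$

Under (H$_d$), both parts of Theorem 1 are thus optimal up to powers of $L$ in the exponent. For the second part, take $\Delta=N^{1-1/d}$.

**Remark 1.** Suppose only that no polynomial-time algorithm has inverse-polynomial advantage for $\mathrm{LPN}_d$ with $m\le\ell^2$. Theorem 2 then still excludes polynomial-time classification at separation $\Delta=N^{1-\delta}$, for every fixed $\delta\in(0,1/d]$.

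**Remark 2.** One transition of the sampler of [3] costs $J$ times a polynomial in $N$. Under (H$_d$), on these mixtures and at the true parameter, its labels are no better than random, up to a negligible term, as long as $J\le\exp((N/\Delta)^{d-1}/L^{202})$. This is compatible with the convergence theorem of [3], where $N$ is fixed and $J\to\infty$.

## 5. Proof of Theorem 2

Besides $b=L^{25}$ and $\gamma=L^6$, we use a window size, a cell size and an amplitude:
$$
r=L^{18},\qquad w=10L^2b=10L^9r,\qquad B=\sigma Lr^{-d/2}.
$$
We write $E(x)=e^{2\pi ix}$, we let $e_1,\dots,e_d$ be the canonical basis, and $\mathrm{wt}$ denotes the Hamming weight.

Until Section 5.6 we work with functions $K_j=K_g(\cdot,g_j)$ which satisfy, on $D$,
$$
K_j\ge0,\qquad \sum_jK_j=1,\qquad K_j(v)=0\ \text{ if }|v-g_j|>\frac w{10},\qquad \sum_j|K_j(v)-K_j(v')|\le\frac{C|v-v'|}{b}. \tag{5.1}
$$
B-splines have these properties. The Gaussian kernel and the representation (2.2) are treated in Section 5.6.

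We call $\beta_j$ *moderate* if $|\beta_j|\le L\gamma$. All the coefficients are moderate except with negligible probability. On any region where the coefficients involved are moderate, (5.1) gives
$$
|z_\beta|\le L^7,\qquad \operatorname{Lip}(z_\beta)\le C/r. \tag{5.2}
$$

### 5.1. Parity networks

A *parity network* is a box in $\mathbb Z^d$, whose points are called *sites*, with the following data. Each site $\nu$ carries an unknown $k_\nu\in\mathbb F_2^d$. Each grid edge $f=\{\nu,\nu'\}$ carries a linear form
$$
(Hk)_f=u_{\nu f}\cdot k_\nu+u_{\nu'f}\cdot k_{\nu'},\qquad u_{\nu f},u_{\nu'f}\in\{0,1\}^d .
$$
There are $m$ distinct output sites $\nu_1,\dots,\nu_m$, and $(Ok)_i$ is the first coordinate of $k_{\nu_i}$. The network *represents* $A$ if $O(\ker H)=A\mathbb F_2^\ell$.

**Lemma 1.** *One can build in polynomial time a network of side at most $C\ell^{1/(d-1)}L^3$ which represents $A$.*

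*Proof.* Let $d=2$. Take the sites $(i,j)$ with $1\le i\le m$ and $0\le j\le\ell+1$, and write $k_{ij}=(x_{ij},s_{ij})$. The edge from $(i,j)$ to $(i+1,j)$ carries $s_{ij}+s_{i+1,j}$. The edge from $(i,j)$ to $(i,j+1)$ carries $x_{i1}$ if $j=0$, and $x_{ij}+A_{ij}s_{ij}+x_{i,j+1}$ otherwise. On $\ker H$, the bit $s_{ij}=s_j$ is arbitrary but does not depend on $i$, and $x_{i,\ell+1}=\sum_{j=1}^\ell A_{ij}s_j$. Take $\nu_i=(i,\ell+1)$.

For $d=3$ we use two published results.

- Two polynomials of degree less than $s$ over $\mathbb F_2$ can be multiplied by an explicit bilinear algorithm with $O(s\log s\log\log s)$ operations [9].
- A graph with $V$ vertices and maximal degree at most six can be drawn, in polynomial time, in a three-dimensional grid of side $O(\sqrt V)$. Vertices become distinct grid points and edges become grid paths which meet only at common endpoints [12].

The product of a Toeplitz matrix by a vector consists of coefficients of a polynomial product. Hence $\mathbf s\mapsto A\mathbf s$ is computed by a circuit of addition and copy gates with $O(mL^2)$ vertices, all of degree at most three. Draw it in a box of side $O(\sqrt m\,L)$.

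An addition gate stores its inputs in its first two bits. It presents them on its incoming edges, and presents their sum on its outgoing edge. A constant zero presents the zero form. Every other site of the drawing presents its first bit on all its drawn edges. Each drawn grid edge carries the sum of the two values presented to it, and the other edges carry the zero form. This network represents $A$. $\square$

### 5.2. The templates

Let $S=\ell^{1/(d-1)}L^{31}$, which is at most $N^{1/d}$. Place $M=\lfloor N^{1/d}/S\rfloor^d$ disjoint cubes of side $S$ in $D$, and call them *tiles*. By the choice of $\ell$,
$$
\ell M\ge\frac{\ell N}{(2S)^d}\ge\frac{\Delta L^7}{8}. \tag{5.3}
$$

In each tile, put a copy of the network at distance at least $10w$ from the boundary. The sites $\nu$ lie at pixels $v_\nu$ with spacing $2w$, and $v_f$ denotes the midpoint of the edge $f$. The *cell* of $v_\nu$ or $v_f$ is the half-open cube of side $w$ centred there.

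For $f=\{\nu,\nu'\}$ with $\nu'=\nu+e_i$, define the integer vectors
$$
\omega_{\nu f}=u_{\nu f}+4i\,e_1,\qquad \omega_{\nu'f}=u_{\nu'f}+4i\,e_2 .
$$
They are linearly independent, and they reduce modulo $2$ to $u_{\nu f}$ and $u_{\nu'f}$.

The template is a sum of *atoms*. Each atom $a$ has a core, a carrier $\omega_a$ and an amplitude $B_a$.

| Atom | Core | Carrier | Amplitude |
|---|---|---|---|
| $d$ site atoms for each site $\nu$ | $\{v_\nu\}$ | $2e_1,\dots,2e_d$ | $B$ |
| a wire for each pair $\nu\in f$ | $[v_\nu,v_f]$ | $2\omega_{\nu f}$ | $B$ |
| a check for each $f=\{\nu,\nu'\}$ | $\{v_f\}$ | $\omega_{\nu f}+\omega_{\nu'f}$ | $B$ |
| a terminal for each output $\nu_i$ | $\{v_{\nu_i}\}$ | $e_1$ | $B/L^2$ |

All carriers are nonzero and have entries in $\{0,\dots,26\}$. Two distinct atoms whose cores meet have distinct carriers. Disjoint cores are at distance at least $w$.

Let $R_a$ be the set of points within distance $r$ of the core of $a$, and let $\chi_a=\mathbf 1_{R_a}*G_r$ be its envelope. For phases $\xi_a\in\mathbb R/\mathbb Z$, put
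$$
I_\xi(x)=\sum_aB_a\,\chi_a(x)\cos2\pi\Big(\frac{\omega_a\cdot x}{L}+\xi_a\Big). \tag{5.4}
$$
This function is bounded by $CB$ and is $CB$-Lipschitz. Let $Q_\xi$ be the corresponding law of the image.

A word $\mathbf c\in(\mathbb F_2^m)^M$ has one bit per terminal. We write $Q[\mathbf c]$ for the law obtained when each terminal has half its bit as phase and all other phases vanish. Up to the approximation of Section 5.6, the two components are
$$
Q^0=Q[0,\dots,0],\qquad Q^1=Q[\mathbf c^\star,\dots,\mathbf c^\star].
$$

Let $U_a$ be the set of pixels within distance $w/4$ of the core of $a$. Each pixel lies in a bounded number of these sets. In the *truncated model*, the contribution of $a$ to $y(v)$ is multiplied by $\mathbf 1_{U_a}(v)$. For moderate coefficients, (5.2) and the Gaussian decay of $\chi_a$ show that the mean image changes negligibly. The truncated law $\tilde Q_\xi$ is therefore at negligible total variation distance from $Q_\xi$, uniformly in $\xi$.

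### 5.3. Codewords are invisible

**Lemma 2.** *Uniformly in $\mathbf c$ and in $\mathbf s_1,\dots,\mathbf s_M\in\mathbb F_2^\ell$, the laws $Q[\mathbf c]$ and $Q[\mathbf c+(A\mathbf s_1,\dots,A\mathbf s_M)]$ are at negligible total variation distance.*

*Proof.* We work in the truncated model.

*Step 1: a local move.* Fix a site $\nu$ of one tile and a vector $x\in\{e_1,\dots,e_d\}$. Define a piecewise constant vector field $\vartheta$ as follows. It equals $x$ on the cell of $v_\nu$. On the cell of $v_f$, for each $f=\{\nu,\nu'\}$, it solves
$$
\omega_{\nu f}\cdot\vartheta=\omega_{\nu f}\cdot x,\qquad \omega_{\nu'f}\cdot\vartheta=0 .
$$
It vanishes elsewhere. Only finitely many such systems occur, and each has rank two, so we may take $|\vartheta|\le C$.

For every atom $a$, the number $\omega_a\cdot\vartheta$ takes a single integer value $\delta_a$ on the one or two cells which meet its core. Explicitly,
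$$
\delta_a=\begin{cases}\omega_a\cdot x&\text{if the core of }a\text{ contains }v_\nu,\\ \omega_{\nu f}\cdot x&\text{if }a\text{ is the check of an edge }f\ni\nu,\\ 0&\text{otherwise.}\end{cases} \tag{5.5}
$$
Put $h_j=L\vartheta(g_j)$. If $v\in U_a$ and $K_j(v)\neq0$, then $g_j$ is within $w/4+w/10<w/2$ of the core of $a$, so it lies in one of these cells. By (5.1),
$$
\omega_a\cdot z_h(v)=L\delta_a\qquad\text{for }v\in U_a. \tag{5.6}
$$
Moreover $\|h\|\le CL(w/b)^{d/2}\le CL^4$, and $z_h$ is bounded by $CL$ and vanishes outside a set of $Cw^d$ pixels.

*Step 2: transferring a phase shift to the deformation.* For real $s$, let $q_s$ be the density of $\tilde Q_{\xi+s\delta}$. Since $\delta$ has integer entries, $q_s$ is $1$-periodic in $s$. In the integral which defines it, replace $\beta$ by $\beta+sh$. By (5.6), $s$ disappears from all the cosines:
$$
q_s(y)=\int G_\sigma\big(y-Y_s(\beta)\big)\,G_\gamma(\beta+sh)\,d\beta, \tag{5.7}
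$$
where
$$
Y_s(\beta)(v)=\sum_a\mathbf 1_{U_a}(v)\,B_a\,\chi_a\big(v-z_\beta(v)-sz_h(v)\big)\cos2\pi\Big(\frac{\omega_a\cdot(v-z_\beta(v))}{L}+\xi_a\Big).
$$

*Step 3: analytic continuation.* Gaussian densities are entire, with
$$
G_r(x'+ix'')=G_r(x')\,e^{\|x''\|^2/2r^2}\,e^{-ix'\cdot x''/r^2}. \tag{5.8}
$$
Hence $\chi_a$ is entire, and
$$
|\chi_a(x'+ix'')|\le e^{\|x''\|^2/2r^2},\qquad |\operatorname{Im}\chi_a(x'+ix'')|\le\frac{\|x''\|}{r}\,e^{\|x''\|^2/2r^2}.
$$
The first bound shows that $Y_s(\beta)$ is bounded uniformly in $\beta$ when $s$ ranges over a compact subset of $\mathbb C$. So (5.7) defines an entire function of $s$ for each $y$. It is $1$-periodic by the identity theorem.

For $|\operatorname{Im}s|\le L^2$, the second bound and Step 1 give, uniformly in $\beta$,
$$
\|\operatorname{Im}Y_s(\beta)\|\le Cw^{d/2}B\,\frac{L^3}{r}\le C\sigma L^{9d/2-14}\le C\sigma,\qquad \|\operatorname{Im}(sh)\|\le CL^6=C\gamma .
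$$
Apply (5.8) to $G_\sigma$ and $G_\gamma$, and integrate first in $y$ and then in $\beta$. We obtain
$$
\int|q_s(y)|\,dy\le C\qquad\text{whenever }|\operatorname{Im}s|\le L^2 .
$$
Let $\hat q_j(y)=\int_0^1q_s(y)E(-js)\,ds$. For $j\ne0$, move the contour to $\operatorname{Im}s=-\operatorname{sign}(j)L^2$. The vertical sides cancel by periodicity, so $\int|\hat q_j|\,dy\le Ce^{-2\pi|j|L^2}$. Summing the Fourier series yields
$$
\int|q_s-q_0|\,dy\le Ce^{-2\pi L^2}\qquad\text{for all real }s\text{ and all }\xi. \tag{5.9}
$$

*Step 4: combining the moves.* In tile $j$, choose $k\in\ker H$ with $Ok=A\mathbf s_j$. For each nonzero coordinate of each $k_\nu$, apply the corresponding move with $s=1/2$. There are at most $dN$ moves in all, so the total error in (5.9) is negligible.

By (5.5), the phases of the site atoms and of the wires change by integers, because their carriers are even. The phase of the check $f$ changes by $(Hk)_f/2=0$ modulo $1$. The phase of terminal $i$ changes by $(Ok)_i/2$. This is the required change of word. $\square$

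### 5.4. Generating an image from noisy bits

The next lemma converts Bernoulli noise into Gaussian noise, a device familiar from reductions such as [18].

**Lemma 3.** *There is a randomised polynomial-time map, depending on $A$ but not on $\mathbf c$, which takes $\mathbf c+\mathbf e$ to an image whose law is at negligible distance from $Q[\mathbf c]$. Here $\mathbf e$ has independent Bernoulli($p$) entries.*

*Proof.* Draw $\beta$ from its prior. We may assume that it is moderate. In the truncated model,
$$
y=y_0+\sum_i(-1)^{\mathbf c_i}\phi_i+\sigma\epsilon,
$$
where $i$ ranges over all the terminals. The vectors $y_0$ and $\phi_i$ are known functions of $\beta$, and the $\phi_i$ have disjoint supports. By (5.2),
$$
\eta_i:=\|\phi_i\|/\sigma\le CBL^{-2}r^{d/2}/\sigma=C/L .
$$
The component of $y$ orthogonal to the $\phi_i$ does not depend on $\mathbf c$ and can be drawn directly. It remains to draw the independent normalised coordinates $T_i\sim\mathcal N((-1)^{\mathbf c_i}\eta_i,1)$.

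The law of $|T_i|$ does not depend on $\mathbf c_i$. Given $|T_i|$, the sign of $T_i$ has mean $(-1)^{\mathbf c_i}\tanh(\eta_i|T_i|)$. We therefore draw $|T_i|$, and take as its sign $(-1)^{\mathbf c_i+\mathbf e_i}$ multiplied by a fresh random sign of mean
$$
\min\Big\{1,\ \frac{\tanh(\eta_i|T_i|)}{1-2p}\Big\}.
$$
The conditional law of the sign is exact unless the second term exceeds $1$. That requires $|T_i|\ge cL$, which has negligible probability. $\square$

### 5.5. Recovering the label with unlimited time

Let $W=\{0,\dots,r-1\}^d$, and define the local Fourier coefficients
$$
Z_\omega(y,v)=\frac2{r^d}\sum_{u\in W}y(v+u)\,E(-\omega\cdot u/L).
$$
Put $\psi(v)=(v-z_\beta(v))/L$, and let $y^\circ(v)=I_\xi(v-z_\beta(v))$ be the noiseless image.

**Lemma 4.** *Let $v$ be a pixel of the core of $a$. If all the coefficients with $|g_j-v|\le w$ are moderate, then*
$$
Z_{\omega_a}(y^\circ,v)=B_a\bar\chi_a(v)\big[E(\omega_a\cdot\psi(v)+\xi_a)+O(1/L)\big],
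$$
*where $\bar\chi_a(v)=r^{-d}\sum_{u\in W}\chi_a(v+u)\ge c$.*

*Proof.* The set $R_a$ contains the cube of radius $r$ about $v$, which gives $\bar\chi_a(v)\ge c$. The atoms whose cores do not meet that of $a$ contribute a negligible amount. There remain boundedly many atoms $a'$. Split their cosines into two exponentials. Each resulting term has the form
$$
B_{a'}\,r^{-d}\sum_{u\in W}F(u)\,E\big((\pm\omega_{a'}-\omega_a)\cdot u/L\big),
$$
where
$$
F(u)=\chi_{a'}\big(v+u-z_\beta(v+u)\big)\,E\big(\pm[\omega_{a'}\cdot(v-z_\beta(v+u))/L+\xi_{a'}]\big).
$$
By (5.2), $F$ is $(C/r)$-Lipschitz.

Unless $a'=a$ and the sign is $+$, the vector $\pm\omega_{a'}-\omega_a$ is nonzero modulo $L$. The character then sums to zero on each cube of side $L$. Such cubes partition $W$, so the term is $O(BL/r)=O(B_a/L)$.

For the remaining term, (5.2) gives $F(u)=\chi_a(v+u)E(\omega_a\cdot\psi(v)+\xi_a)+O(1/L)$. $\square$

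We now build a test between $Q^0$ and $Q^1$ on one tile. Draw an independent standard Gaussian vector $\epsilon'$, and put $y'=y+\sigma\epsilon'$ and $y''=y-\sigma\epsilon'$. Given $\beta$, these are independent copies of the image with noise variance $2\sigma^2$.

**Good sites.** Fix a small constant $c_0>0$. A site $\nu$ is *good* if

- the coefficients with $|g_j-v_\nu|\le2w$ are moderate, and
- $|Z_\omega(y'-y^\circ,v)|\le c_0B$ for every carrier $\omega$ and every pixel $v$ within distance $w$ of $v_\nu$.

The variables $Z_\omega(y'-y^\circ,v)$ are centred Gaussian with standard deviation $O(B/L)$. A site is therefore bad with probability at most $e^{-cL^2}$. These events are independent within each of the $3^d$ classes of sites modulo $3$. If more than $\ell/L$ sites are bad, some class contains at least $j=\lceil\ell/(27L)\rceil$ of them. Hence
$$
\mathbb P(\text{more than }\ell/L\text{ bad sites in the tile})\le27\big(Ne^{-cL^2}\big)^j\le e^{-c'L\ell}. \tag{5.10}
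$$

**Reading the network.** For an atom $a$ other than a terminal, and a pixel $v$ of its core, define the reading $\theta_a(v)=(2\pi)^{-1}\arg Z_{\omega_a}(y',v)\in[0,1)$. By Lemma 4, we can choose $c_0$ so that, within distance $w$ of a good site, this reading differs from $\omega_a\cdot\psi(v)$ by at most $10^{-3}$ modulo $1$.

Let $2\hat\psi_\nu\in\mathbb R^d$ be the vector of readings of the site atoms at $v_\nu$. Let $k_\nu(\beta)$ be the integer vector nearest to $2(\hat\psi_\nu-\psi(v_\nu))$. We also regard $k=k(\beta)$ as a vector modulo $2$. At a good site,
$$
|\hat\psi_\nu-\psi(v_\nu)-k_\nu/2|\le10^{-3}. \tag{5.11}
$$

Along a wire, the true phase changes by $O(1/L)$ from one pixel to the next. Add the successive increments of the readings from $v_\nu$ to $v_f$, each taken in $(-1/2,1/2]$, and call the sum $\Theta_{\nu f}$. If $\nu$ is good, the errors telescope, so that
$$
|\Theta_{\nu f}-2\omega_{\nu f}\cdot(\psi(v_f)-\psi(v_\nu))|\le2\cdot10^{-3}.
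$$
The entries of $\omega_{\nu f}$ sum to at most $15$. If both ends of $f$ are good and $a$ is its check, the observable quantity
$$
\sum_{\nu\in f}\Big(\omega_{\nu f}\cdot\hat\psi_\nu+\frac{\Theta_{\nu f}}2\Big)-\theta_a(v_f)
$$
is therefore within $1/10$ of $(Hk)_f/2$ modulo $1$. Rounding it defines a bit $\varsigma_f$. Thus $\varsigma=Hk$, except on the edges adjacent to a bad site.

**Reading the terminals.** Put
$$
X_i=\frac{r^{d/2}}{2\sigma}\operatorname{Re}\big[Z_{e_1}(y'',v_{\nu_i})\,E(-e_1\cdot\hat\psi_{\nu_i})\big],\qquad 1\le i\le m .
$$
Given $(\beta,y')$, the $X_i$ are independent Gaussian variables of variance $1$. Indeed, their windows are disjoint and the squared cosines sum to $r^d/2$ on $W$.

Let $\mathbf c\in\{0,\mathbf c^\star\}$ be the word of the tile. By Lemma 4 and (5.11), if $\nu_i$ is good then
$$
\big|\mathbb E[X_i\mid\beta,y']-\mu(-1)^{\mathbf c_i+(Ok)_i}\big|\le\mu/20. \tag{5.12}
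$$
Here $\mu=\bar\chi/(2L)\ge c/L$, and $\bar\chi$ is the common value of $\bar\chi_a(v_{\nu_i})$ over the terminals. At a bad site, the conditional mean is at most $CL$ in absolute value, since $|y^\circ|\le CB$.

We call a binary vector $k'$ a *certificate* if
$$
\mathrm{wt}(Hk'+\varsigma)\le\frac{6\ell}{L}\qquad\text{and}\qquad\sum_{i=1}^m(-1)^{(Ok')_i}X_i\ge\frac{\mu m}{2}. \tag{5.13}
$$
Both conditions can be checked in polynomial time from $y$ and $\epsilon'$. We call the sum in (5.13) the *score* of $k'$.

**Lemma 5.** *Under $Q^0$, the vector $k(\beta)$ is a certificate with probability at least $1-e^{-cL\ell}$. For every $A$, and all $\mathbf c^\star$ outside a set of negligible probability, a certificate exists under $Q^1$ with probability at most $e^{-cL\ell}$.*

*Proof.* Condition on $(\beta,y')$. By (5.10), we may assume that at most $\ell/L$ sites are bad. Then $\mathrm{wt}(Hk+\varsigma)\le6\ell/L$. The bad terminals change the mean of any score by at most $C\ell$, whereas $\mu m\ge c\ell L^2$. Every score has variance $m$, and $\mu^2m\ge cL\ell$.

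Under $Q^0$, (5.12) shows that the score of $k$ has mean at least $0.7\mu m$. It falls below $\mu m/2$ with probability at most $e^{-\mu^2m/50}$.

For the second claim, consider
$$
\mathcal C=\{Ok'':\ \mathrm{wt}(Hk'')\le12\ell/L\}.
$$
This set depends only on $A$. Each value of $Hk''$ contributes one coset of $O(\ker H)$, so $|\mathcal C|\le2^\ell N^{12\ell/L}\le e^{13\ell}$. By Hoeffding's inequality, outside a set of words $\mathbf c^\star$ of probability at most $e^{13\ell-m/200}$,
$$
\sum_i(-1)^{\mathbf c^\star_i+\mathbf x_i}\le\frac m{10}\qquad\text{for all }\mathbf x\in\mathcal C .
$$
Fix such a word. If $k'$ satisfies the first condition of (5.13), then $O(k+k')\in\mathcal C$. By (5.12), its score has mean at most $0.3\mu m$ under $Q^1$. There are at most $|\mathcal C|$ such scores. The probability that one of them reaches $\mu m/2$ is at most $e^{13\ell-\mu^2m/50}\le e^{-cL\ell}$. $\square$

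Let each tile vote for label $0$ if it has a certificate, and for label $1$ otherwise. For fixed $(A,\mathbf c^\star)$ and a fixed label, the votes are independent, because they involve disjoint sets of coefficients and of noise variables. For $\mathbf c^\star$ as in Lemma 5, the majority vote errs under either label with probability at most
$$
2^Me^{-cL\ell M/2}\le e^{-\ell M}. \tag{5.14}
$$

### 5.6. Passing to the Gaussian kernels

**Lemma 6.** *Every $I_\xi$ is at negligible uniform distance on $\mathbb R^d$ from a template (2.2) whose coefficients are bounded by $CB$ and computable in polynomial time.*

*Proof.* The function $I_\xi$ is the real part of a superposition of functions
$$
g(x)=G_r(x-x_0)E(\omega\cdot x),\qquad |\omega|\le C/L .
$$
The weights have total density at most $CB$ in $x_0$, and $x_0$ stays in $D$ at distance at least $w$ from the boundary.

Put $r'^2=r^2-L^2$ and $\omega'=\omega r^2/r'^2$. Dividing Fourier transforms gives $g=\tilde g*G_L$, where $\tilde g(x)$ is $G_{r'}(x-x_0)E(\omega'\cdot x)$ multiplied by a constant of modulus $\exp(2\pi^2L^2\|\omega\|^2r^2/r'^2)\le C$.

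For each $x$, the function $u\mapsto\tilde g(u)G_L(x-u)$ is a bounded multiple of a Gaussian density of standard deviation at least $L/2$, modulated at frequency $O(1/L)$. By Poisson summation, its sum over $\mathbb Z^d$ differs negligibly from its integral $g(x)$. The terms with $u\notin\Lambda$ are negligible, since $w\ge Lr$. Take for $\alpha_u$ the real part of the corresponding superposition of the values $\tilde g(u)$. $\square$

We define $I_0$ and $I_1$ by applying Lemma 6 to the templates of $Q^0$ and $Q^1$. In the reference geometry they form a $40$-local mixture, with $F_{t,j}=\gamma K_j\mathrm{Id}$.

Suppose now that $K_g$ is Gaussian. Multiply each $K_j$ by a cutoff which decreases linearly in $|v-g_j|$, from $1$ at $L^2b/2$ to $0$ at $L^2b$. By the Gaussian tail bound and Poisson summation, the resulting functions sum to $1$ on $D$, up to a negligible error. Dividing them by their sum gives a system which satisfies (5.1) and is at negligible uniform distance from the original one. We use this system to define $Q^0$ and $Q^1$.

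For either kernel, the mean images under $P_t$ and $Q^t$ differ negligibly whenever $|\beta|\le N$. The opposite event has probability at most $e^{-N}$. The joint laws of $(\beta,y)$ are therefore at negligible total variation distance. Moreover, the Cauchy–Schwarz inequality applied conditionally on $\beta$, followed by Jensen's inequality, gives
$$
P_t(\mathcal E)\le2\,Q^t(\mathcal E)^{1/2}+e^{-N} \tag{5.15}
$$
for every event $\mathcal E$, which may also depend on $\epsilon'$.

### 5.7. End of the proof

*Assertion 1.* The overlap of two laws is at most the sum of the two error probabilities of any randomised test. By (5.14), (5.15) and (5.3), the overlap of $P_0$ and $P_1$ is at most
$$
4e^{-\ell M/2}+2e^{-N}\le e^{-\Delta}.
$$

*Assertion 2.* The sum of any fixed nonempty set of rows of $A$ is uniform in $\mathbb F_2^\ell$. In the Toeplitz case, this holds because the sum depends on $\ell$ of the diagonals through a triangular system with unit diagonal. Hence all sets of at most $\ell/(4L)$ rows are linearly independent, except with probability $N^{\ell/(4L)}2^{-\ell}$, which is negligible.

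A set of at most $\ell/(4L)$ pixels meets $U_a$ for at most that many terminals $a$. Choose $\mathbf s$ such that $(A\mathbf s)_i=\mathbf c^\star_i$ at all the corresponding indices $i$. In the truncated model, the words $(\mathbf c^\star,\dots,\mathbf c^\star)$ and $(A\mathbf s,\dots,A\mathbf s)$ give the same marginal law on these pixels. Lemma 2 compares the second word with the zero word.

*Assertion 3.* By Lemmas 2 and 3, an image of law $P_t$ is obtained, up to a negligible error, by applying the map of Lemma 3 to the $M$ blocks
$$
t\mathbf c^\star+A\mathbf s_j+\mathbf e_j,\qquad 1\le j\le M,
$$
where the pairs $(\mathbf s_j,\mathbf e_j)$ are independent. Generate all $n$ images in this way. Then replace the $nM$ vectors $A\mathbf s_j+\mathbf e_j$, one at a time, by independent uniform vectors. After the last replacement, the law no longer depends on the labels.

The two label sequences are thus joined by a chain of $2nM\le2nN$ steps. Across one of them, the acceptance probability of the algorithm changes by at least $(\varepsilon-\mathrm{negl})/(2nN)$. Given an instance of $\mathrm{LPN}_d(\ell,m)$, place its vector at that position, generate $\mathbf c^\star$ and the other blocks, and run the algorithm. This is the required test.

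*Assertion 4.* Given $y$, draw $\hat\beta$ and an independent $\epsilon'$. Accept if $k(\hat\beta)$ is a certificate on the first tile. This takes time $T+N^C$.

Under $P_0$, the laws of $(A,\mathbf c^\star,y,\epsilon',\hat\beta)$ and $(A,\mathbf c^\star,y,\epsilon',\beta)$ are within total variation distance $1-\varepsilon$. By Lemma 5, the test accepts with probability at least $\varepsilon-\mathrm{negl}$. Under $P_1$, the same lemma shows that no certificate exists, except with negligible probability, whatever the algorithm returns.

This completes the proof of Theorem 2. $\square$

## 6. Conclusion and discussion

The trapping of labels was met in [3] as a defect of one Gibbs sampler. Under the LPN assumption, no change of sampler makes label simulation efficient for all local mixtures. The difficulty persists with known parameters, with small smooth deformations, and with components whose laws are almost singular. Under (H$_2$) and (H$_3$), the exponent of the cost is governed by the number $N/\Delta$ of pixels per unit of separation. Up to logarithmic factors, it is linear in this number for planar images and quadratic for volumes.

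The result is asymptotic. The powers of $\log N$ are large, and we have not tried to reduce them. The images are typical, but the templates are constructed and their contrast is an inverse power of $\log N$. Nothing is therefore claimed about handwritten digits or about a given anatomical database. What follows, under the same assumptions, is that a general polynomial-time guarantee for the simulation step needs a hypothesis beyond smoothness, locality and a small Bayes error.

Finding a natural hypothesis of this kind is the main question left open. Our construction suggests that it should limit extended periodic textures. Two further questions are whether the lower bound survives with a bounded number of pixels per control point, and whether the three-dimensional exponent can be derived from unstructured LPN.
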